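# Truncated Conjugate Gradients Remove the Growth Condition from Regularized and Trust-Region Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the regularized quasi-Newton method R2N, like that of trust-region methods, limits the growth of the model Hessians and treats alike all subproblem solvers that achieve Cauchy decrease. We ask whether that limit is needed when the model Hessians satisfy the secant equation, and find that the answer depends on the solver. With truncated conjugate gradients (CG), it is not needed. For a nonconvex objective with Lipschitz gradient, and secant matrices that are bounded below but may grow arbitrarily fast, the gradients converge to zero. This covers BFGS, DFP and L-BFGS with no safeguard beyond positive definiteness. If no update is skipped, the gradient norm drops below $\epsilon$ within $O(J^2\omega^{-2}\epsilon^{-2})$ iterations, where $\omega$ is the forcing term and $J$ bounds the number of CG iterations per step. The bound is sharp in $J$, $\omega$ and $\epsilon$ simultaneously. By contrast, R2N can converge to a nonstationary point with MINRES, even on a strongly convex quadratic, and with exact solves, even when the model is standard L-BFGS.

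## 1 Introduction

Our problem is
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is smooth and possibly nonconvex. The method R2N of Rahbarnia, Monnet and Orban [19] obtains a step from the system $(B_k+\sigma_kI)s=-\nabla f(x_k)$, in which $B_k$ is a model Hessian and $\sigma_k>0$ is adjusted by a ratio test. The system may be solved by truncated CG, by MINRES, or exactly. Convergence is proved in [19] under the growth condition
$$\sum_{k=0}^\infty\frac1{1+\max_{i\le k}\|B_i\|}=\infty.\tag{2}$$
If $\|B_k\|$ grows like $k^p$, the complexity bound is of order $\epsilon^{-2/(1-p)}$ for $p<1$, and exponential in $\epsilon^{-2}$ for $p=1$. The solver enters these bounds only through Cauchy decrease.

The example that shows sharpness in [19] is univariate, with $B_k=(k+1)^p$. Those models do not satisfy the secant equation. Conversely, the secant equation does not imply (2) when $n\ge2$, because it constrains $B_k$ along one direction only. We therefore ask: *for model Hessians that satisfy the secant equation, is (2) needed, and are the three solvers still interchangeable?* We prove the following.

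- With truncated CG, no upper bound on $B_k$ is needed. If the secant matrices are bounded below, then $\nabla f(x_k)\to0$, both for R2N and for the Steihaug–Toint trust-region method (Theorem 1). A small change to either method removes the lower bound too (Corollary 1).
- At most $O(J^2\omega^{-2}\epsilon^{-2})$ updates of $B_k$ occur before $\|\nabla f(x_k)\|\le\epsilon$. When no update is skipped, this bounds all iterations (Theorem 2). One may take $J=n$ in general, and $J=2q+1$ for L-BFGS with memory $q$.
- That bound is attained up to a constant (Theorem 3).
- With MINRES and the same relative tolerance, R2N can converge to a nonstationary point of $\frac12\|x\|^2$ (Theorem 4). Changing the stopping test restores the guarantees (Proposition 3).
- With exact solves, R2N can converge to a nonstationary point when $B_k$ is the BFGS matrix, or the L-BFGS matrix with any memory $q\ge2$ (Theorem 5).

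The positive results rest on one observation. The secant equation makes the model moderate along the previous step, and CG can then stop with a very short step only if that step is steeper than the previous one by a definite margin. This cannot happen many times in a row.

### Related Research

Growth conditions such as (2) go back to Powell [18] and Toint [23]. Complexity under polynomial growth was studied by Leconte and Orban [11], and the sharp bounds quoted above are due to Diouane, Habiboullah and Orban [5, 6]. Those analyses rely on Cauchy decrease and do not use the secant equation. Kanzow and Steck [10] analyze regularized limited-memory methods with exact solves and bounded model Hessians.

In line-search methods, convergence on nonconvex problems is usually secured by discarding pairs of small curvature, as Li and Fukushima [12] do. Without such a safeguard, BFGS can fail [2, 4, 15], and so can DFP [13]. Those examples concern exactly computed directions and Wolfe or exact line searches. Theorem 5 is a counterpart for quadratic regularization.

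The CG identities that we use are classical [1, 9, 20, 24]. Liu and Roosta [14] use the corresponding identity for the MINRES residual to show that it is a descent direction. Dragomir, Jiang, Sun and Boumal [7] bound the number of CG iterations from the fact that all residuals but the last exceed the tolerance. We use that fact to bound an angle. With a Wolfe line search, an angle bound would suffice, by Zoutendijk's theorem [16]. The difficulty here is that neither R2N nor a trust-region method lengthens a CG solution that is too short.

### Organization of the Paper

Section 2 collects facts on CG and MINRES, and Section 3 states the methods. Section 4 establishes two properties of the steps, from which Sections 5 and 6 derive convergence and complexity. Sections 7, 8 and 9 contain the examples for CG, MINRES and exact solves.

### Notation

Norms are Euclidean or spectral. We write $g_k:=\nabla f(x_k)$, and $y_k:=g_{k+1}-g_k$ when the step $s_k$ is accepted. The *slope* of $s_k$ is $\lambda_k:=-g_k^Ts_k/\|s_k\|$. The *compression* of a matrix $A$ to a subspace with orthogonal projector $\Pi$ is $\Pi A\Pi$, viewed as an operator on that subspace. Arithmetic is exact throughout.

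## 2 Background

Let $A=A^T$ and $b\ne0$. CG starts from $z_0=0$ and $r_0=p_0=b$. As long as $r_i\ne0$ and $p_i^TAp_i>0$, it sets
$$\alpha_i=\frac{\|r_i\|^2}{p_i^TAp_i},\quad z_{i+1}=z_i+\alpha_ip_i,\quad r_{i+1}=b-Az_{i+1},\quad p_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}p_i.$$
The residuals are mutually orthogonal and the directions are mutually $A$-conjugate [9]. Define
$$\nu_i:=\Big(\sum_{l=0}^i\|r_l\|^{-2}\Big)^{-1/2},\qquad \bar z_i:=\nu_i^2\sum_{l=0}^i\|r_l\|^{-2}z_l,\tag{3}$$
with $\nu_i:=0$ and $\bar z_i:=z_i$ if $r_i=0$. The recurrence gives $p_i=\|r_i\|^2\sum_{l\le i}\|r_l\|^{-2}r_l$, so that
$$b^Tp_i=\|r_i\|^2=\nu_i\|p_i\|,\tag{4}$$
and $p_i^Tp_l>0$ for all $i,l$. Hence $\|z_i\|$ increases with $i$ [20]. Because $\bar z_i$ is a convex combination of $z_0,\dots,z_i$,
$$\|\bar z_i\|\le\|z_i\|,\qquad\|b-A\bar z_i\|=\nu_i.\tag{5}$$

The Krylov space $\mathcal K_i(A,b):=\operatorname{span}(b,\dots,A^{i-1}b)$ is the affine hull of $z_0,\dots,z_i$, and the weights in (3) minimize the residual norm over it. Thus $\bar z_i$ is the MINRES iterate [17]. Solving (3) for the CG quantities gives
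$$z_i=\frac{\nu_{i-1}^2\bar z_i-\nu_i^2\bar z_{i-1}}{\nu_{i-1}^2-\nu_i^2},\qquad\|r_i\|^2=\frac{\nu_{i-1}^2\nu_i^2}{\nu_{i-1}^2-\nu_i^2}.\tag{6}$$

## 3 Algorithm Statement

Algorithm 1 is R2N with truncated CG [3]. We omit the safeguard that replaces a long step with the Cauchy step, which is also effectively disabled in the experiments of [19].

**Algorithm 1** (R2N with truncated CG). The data are $x_0$, $\sigma_0>0$, $0\le\sigma_{\min}\le\sigma_0$, $0<\rho_L<\rho_U<1$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_3\le1<\gamma_1\le\gamma_2$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Choose $B_k=B_k^T$ and $\omega_k\in(0,1)$. Set $A_k:=B_k+\sigma_kI$ and $\tau_k:=\omega_k\|g_k\|$.
2. Run CG on $A_ks=-g_k$ until one of the following occurs.
   - (a) $\|r_j\|\le\tau_k$. Set $s_k:=z_j$. We call this a *residual step*.
   - (b) $p_{j-1}^TA_kp_{j-1}\le0$. Let $s_k$ be a positive multiple of $p_{j-1}$ that satisfies the Armijo–Goldstein conditions
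$$\rho_U\,g_k^Ts_k\le f(x_k+s_k)-f(x_k)\le\rho_L\,g_k^Ts_k.\tag{7}$$
3. Set $\xi_k:=-g_k^Ts_k-\frac12s_k^TB_ks_k$ and $\rho_k:=(f(x_k)-f(x_k+s_k))/\xi_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}:=x_k+s_k$. Otherwise, $x_{k+1}:=x_k$.
4. Choose $\sigma_{k+1}$ in $[\gamma_3\sigma_k,\sigma_k]$ if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise. Raise it to $\sigma_{\min}$ if it is smaller.

**Algorithm 2** (Steihaug–Toint trust-region method [20, 22]). Proceed as in Algorithm 1, with $A_k:=B_k$ and radius $\Delta_k:=1/\sigma_k$. Replace (b) with the following test, which takes precedence over (a): if $p_{j-1}^TA_kp_{j-1}\le0$ or $\|z_j\|\ge\Delta_k$, set $s_k:=z_{j-1}+tp_{j-1}$, where $t>0$ is such that $\|s_k\|=\Delta_k$.

In every case, $j$ is the number of products with $A_k$. We let $J$ be an upper bound on $j$ over the run. Since $r_0,\dots,r_{j-1}$ are nonzero, orthogonal, and lie in a Krylov space, we may take $J=n$. If each $B_k$ is a multiple of $I$ plus a matrix of rank at most $2q$, we may take $J=2q+1$. The set of successful iterations is $\mathcal S$.

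**Problem Assumption 1.** $f\ge f_{\rm low}>-\infty$, and $\nabla f$ is Lipschitz continuous with constant $L>0$.

**Model Assumption 1.** There are $\kappa\ge0$ and $\mathcal Q\subseteq\mathcal S$ such that $\|B_{k+1}s_k\|\le\kappa\|s_k\|$ for $k\in\mathcal Q$, and $B_{k+1}=B_k$ for $k\notin\mathcal Q$.

**Model Assumption 2.** There is $\mu\ge0$ such that $s_k^TB_ks_k\ge-\mu\|s_k\|^2$ for all $k$.

The secant equation $B_{k+1}s_k=y_k$ gives Model Assumption 1 with $\kappa=L$. Positive semidefinite models satisfy Model Assumption 2 with $\mu=0$. Both therefore hold for BFGS, DFP and their limited-memory versions, with any positive initial scaling, if the update is made whenever $s_k^Ty_k>0$ and skipped otherwise.

**Step Assumption 1.** For each $\epsilon>0$, there is $\omega_\epsilon\in(0,1)$ such that $\omega_k\ge\omega_\epsilon$ whenever $\|g_k\|>\epsilon$. Moreover, $\omega_k\le\omega_i\max(1,\|g_k\|/\|g_i\|)$ for all $i\le k$.

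This assumption allows a constant forcing term. It allows the relative forcing sequence of [19], which is nonincreasing and bounded away from zero. It also allows the classical choice $\omega_k=\min(\bar\omega,\|g_k\|^\theta)$ with $0<\bar\omega<1$ and $0<\theta\le1$.

## 4 Step Computation

The two results of this section hold for every symmetric $B_k$.

**Proposition 1.** *In Algorithms 1 and 2, every step satisfies*
$$\lambda_k\ge\nu_{j-1}\ge\tau_k/\sqrt J\qquad\text{and}\qquad s_k^TA_ks_k\le-g_k^Ts_k.$$

*Proof.* Let $b=-g_k$. In all cases, $s_k=\sum_{i<j}t_ip_i$ with $t_i\ge0$ and $t_i\,p_i^TA_kp_i\le\|r_i\|^2$. Since $\nu_i$ decreases with $i$, (4) gives
$$b^Ts_k=\sum_{i<j}t_i\nu_i\|p_i\|\ge\nu_{j-1}\|s_k\|.$$
The norms of $r_0,\dots,r_{j-1}$ exceed $\tau_k$, so $\nu_{j-1}^{-2}\le J\tau_k^{-2}$. Finally, by conjugacy and (4),
$$s_k^TA_ks_k=\sum_{i<j}t_i^2\,p_i^TA_kp_i\le\sum_{i<j}t_i\|r_i\|^2=b^Ts_k.\qquad\square$$

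The next result compares the slope of a residual step with the slope along any other direction.

**Proposition 2.** *If $s_k$ is a residual step, then for every unit vector $u$,*
$$-g_k^Tu\le\big(\lambda_k^{-2}+\tau_k^{-2}\big)^{-1/2}+\|A_ku\|\,\|s_k\|.\tag{8}$$

*Proof.* With $b=-g_k$, (5) yields
$$b^Tu=(b-A_k\bar z_j)^Tu+\bar z_j^TA_ku\le\nu_j+\|A_ku\|\,\|\bar z_j\|\le\nu_j+\|A_ku\|\,\|s_k\|.$$
If $r_j=0$, then $\nu_j=0$. Otherwise, Proposition 1 and the stopping test give
$$\nu_j^{-2}=\nu_{j-1}^{-2}+\|r_j\|^{-2}\ge\lambda_k^{-2}+\tau_k^{-2}.\qquad\square$$

## 5 Convergence Analysis

The four assumptions of Section 3 are in force in this section. For $0<\epsilon\le1$, let $k_\epsilon$ be the first index such that $\|g_k\|\le\epsilon$, or $\infty$ if there is none. Define
$$\lambda_\epsilon:=\frac{\omega_\epsilon\,\epsilon}{\sqrt J},\qquad\sigma_{\max}:=\max\Big(\sigma_0,\ \frac{\gamma_2(L+\mu)}{1-\eta_2}\Big),$$
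$$K:=L+\kappa+\sigma_{\max},\qquad\Lambda:=\max\Big(\frac52K,\ \frac{L}{2(1-\rho_U)}\Big).$$
Note that $\lambda_\epsilon\le\epsilon\le1$. By Proposition 1, $\lambda_k\ge\lambda_\epsilon$ whenever $\|g_k\|>\epsilon$.

**Lemma 1.**

1. *For $k\in\mathcal S$, $f(x_k)-f(x_{k+1})\ge\frac12\eta_1\lambda_k\|s_k\|$.*
2. *In Algorithm 1, $\sigma_k\le\sigma_{\max}$ for all $k$. In Algorithm 2, $\sigma_k\le\sigma_{\max}/\lambda_\epsilon$ for all $k\le k_\epsilon$.*
3. *If $k<k_\epsilon$ and $s_k$ is not a residual step, then $\|s_k\|\ge\lambda_\epsilon/\Lambda$.*

*Proof.* Proposition 1 gives $\xi_k\ge\frac12\lambda_k\|s_k\|+\frac12\sigma_k\|s_k\|^2$ in Algorithm 1, and $\xi_k\ge\frac12\lambda_k\|s_k\|$ in Algorithm 2. The first claim follows.

By Lipschitz continuity and Model Assumption 2,
$$(1-\rho_k)\,\xi_k\le\tfrac12(L+\mu)\|s_k\|^2.\tag{9}$$
Hence $1-\rho_k\le(L+\mu)/\sigma_k$ in Algorithm 1. In Algorithm 2, $\|s_k\|\le1/\sigma_k$, and so $1-\rho_k\le(L+\mu)/(\lambda_\epsilon\sigma_k)$ for $k<k_\epsilon$. When the relevant bound is at most $1-\eta_2$, $\sigma_k$ does not increase. In any case, it increases by a factor of at most $\gamma_2$. The second claim follows by induction.

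In Algorithm 1, the left inequality of (7) implies $\rho_Ug_k^Ts_k\le g_k^Ts_k+\frac12L\|s_k\|^2$, that is, $\|s_k\|\ge2(1-\rho_U)\lambda_k/L$. In Algorithm 2, a step that is not a residual step has length $1/\sigma_k\ge\lambda_\epsilon/\sigma_{\max}$. This proves the third claim. $\square$

A single residual step can be arbitrarily short. The following lemma shows that a run of them cannot.

**Lemma 2.** *Let $m:=16J$, and let $k_0<k_1<\dots<k_m$ be consecutive elements of $\mathcal Q$ with $k_m<k_\epsilon$. Then*
$$f(x_{k_0})-f(x_{k_m+1})\ge\frac{\eta_1\lambda_\epsilon^2}{2\Lambda}.$$

*Proof.* Let $\ell$ be the sum of $\|s_k\|$ over all $k\in\mathcal S$ with $k_0\le k\le k_m$. By part 1 of Lemma 1, it suffices to show that $\ell\ge\lambda_\epsilon/\Lambda$. That holds by part 3 if some $s_{k_i}$ is not a residual step. It also holds if $L\ell\ge\frac25\|g_{k_0}\|$.

In the remaining case, $\|g_{k_i}\|\le\frac75\|g_{k_0}\|$ for all $i$, and Step Assumption 1 gives
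$$\tau_{k_i}\le(7/5)^2\tau_{k_0}\le T:=2\tau_{k_0}.$$
For $t>0$, let $F(t):=(t^{-2}+T^{-2})^{-1/2}$. Then $F'(t)=(F(t)/t)^3\in(0,1)$, and the $m$-fold composition of $F$ satisfies
$$F^m(t)=(t^{-2}+mT^{-2})^{-1/2}\le T/\sqrt m.$$

Fix $1\le i\le m$ and put $u:=s_{k_{i-1}}/\|s_{k_{i-1}}\|$. Because $B_{k_i}=B_{k_{i-1}+1}$, we have $\|A_{k_i}u\|\le\kappa+\sigma_{\max}$ in both algorithms. Proposition 2 at iteration $k_i$ now yields
$$\lambda_{k_{i-1}}\le-g_{k_i}^Tu+L\|x_{k_i}-x_{k_{i-1}}\|\le F(\lambda_{k_i})+\delta_i,$$
where
$$\delta_i:=(\kappa+\sigma_{\max})\|s_{k_i}\|+L\|x_{k_i}-x_{k_{i-1}}\|,\qquad\sum_{i=1}^m\delta_i\le K\ell.$$
Since $F$ is increasing and $F(t+\delta)\le F(t)+\delta$ for $\delta\ge0$, we may chain these inequalities. With Proposition 1, we obtain
$$\frac{\tau_{k_0}}{\sqrt J}\le\lambda_{k_0}\le F^m(\lambda_{k_m})+K\ell\le\frac{\tau_{k_0}}{2\sqrt J}+K\ell.$$
Therefore $\ell\ge\lambda_\epsilon/(2K)\ge\lambda_\epsilon/\Lambda$. $\square$

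**Theorem 1.** *Under Problem Assumption 1, Model Assumptions 1 and 2, and Step Assumption 1, Algorithms 1 and 2 either stop at a stationary point or satisfy $\lim_{k\to\infty}g_k=0$.*

*Proof.* Assume that no $g_k$ vanishes, and suppose that $k_\epsilon=\infty$ for some $\epsilon\in(0,1]$. By part 2 of Lemma 1, $\{\sigma_k\}$ is bounded, so $\mathcal S$ is infinite. By Lemma 2, $\mathcal Q$ is finite. Thus $B_k$ is eventually constant, and $\{A_k\}$ is bounded.

For a residual step, take $u=-g_k/\|g_k\|$ in (8). Since $\lambda_k$ and $\tau_k$ are at most $\|g_k\|$, we get $\|A_k\|\,\|s_k\|\ge(1-2^{-1/2})\epsilon$. Together with part 3 of Lemma 1, this bounds all $\|s_k\|$ away from zero. Part 1 then gives $f(x_k)\to-\infty$, a contradiction. Hence $\liminf\|g_k\|=0$.

Now fix $\epsilon\in(0,1]$. By part 1 of Lemma 1, the series of $\|s_i\|$ over all $i\in\mathcal S$ with $\|g_i\|>\epsilon$ converges. Let $\ell_k$ be its tail from index $k$ on. Comparing $g_k$ with the first $g_i$, $i\ge k$, of norm at most $\epsilon$ gives $\|g_k\|\le\epsilon+L\ell_k$. Thus $\limsup\|g_k\|\le\epsilon$, and $\epsilon$ is arbitrary. $\square$

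## 6 Worst-Case Complexity

Let $\mathcal Q(\epsilon)$ and $\mathcal S(\epsilon)$ consist of the elements of $\mathcal Q$ and $\mathcal S$ smaller than $k_\epsilon$. Let $\mathcal U(\epsilon)$ consist of the unsuccessful iterations before $k_\epsilon$.

**Theorem 2.** *Under the assumptions of Theorem 1, for $0<\epsilon\le1$,*
$$|\mathcal Q(\epsilon)|\le(16J+1)\left(1+\frac{2\Lambda J\,(f(x_0)-f_{\rm low})}{\eta_1\,\omega_\epsilon^2\,\epsilon^2}\right),\tag{10}$$
$$|\mathcal U(\epsilon)|\le\log_{\gamma_1}\frac{\sigma_{\max}}{\sigma_0\lambda_\epsilon}+|\mathcal S(\epsilon)|\log_{\gamma_1}\frac1{\gamma_3}.$$
*In particular, if $\mathcal Q=\mathcal S$, then $k_\epsilon=O(J^2\omega_\epsilon^{-2}\epsilon^{-2})$, with a constant independent of the norms of the model Hessians.*

*Proof.* Split $\mathcal Q(\epsilon)$ into groups of $16J+1$ consecutive elements and one incomplete group. By Lemma 2 and monotonicity of $\{f(x_k)\}$, there are at most $2\Lambda(f(x_0)-f_{\rm low})/(\eta_1\lambda_\epsilon^2)$ complete groups, which proves (10). The second bound follows from
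$$\sigma_0\,\gamma_1^{|\mathcal U(\epsilon)|}\gamma_3^{|\mathcal S(\epsilon)|}\le\sigma_{k_\epsilon}\le\sigma_{\max}/\lambda_\epsilon.\qquad\square$$

For fixed $J$, the bound is $O(\epsilon^{-2})$ with a constant forcing term, and $O(\epsilon^{-3})$ with $\omega_k=\min(\bar\omega,\|g_k\|^{1/2})$. Theorem 1 and (10) do not use the lower bound $\sigma_{k+1}\ge\gamma_3\sigma_k$. They therefore also hold for the fast variant of R2N in [19], which sets $\sigma_{k+1}=\gamma_3\min(\sigma_k,\|g_{k+1}\|)$ when $\rho_k\ge\eta_2$.

For BFGS, DFP and L-BFGS with skipping, (10) counts the accepted steps with $s_k^Ty_k>0$. On a strictly convex $f$, these are all the accepted steps. On any $f$, we obtain $\mathcal Q=\mathcal S$, with $\kappa=\max(L,1)$, by updating with the pair $(s_k,s_k)$ when $s_k^Ty_k\le0$.

Indefinite updates such as SR1 need not satisfy Model Assumption 2. It can be removed as follows.

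**Corollary 1.** *Theorems 1 and 2 hold without Model Assumption 2, with $\mu=0$ and with $\min(\eta_1,2\rho_L)$ in place of $\eta_1$ in (10), after the following changes.*

- *In Algorithm 1, also perform the line search (7) along $z_j$ in case (a) if $z_j^TB_kz_j<0$. After every line search, declare the iteration successful and leave $\sigma_k$ unchanged.*
- *In Algorithm 2, replace $\xi_k$ with $\min(\xi_k,-g_k^Ts_k)$.*

*Proof.* In Algorithm 1, the steps that reach the ratio test satisfy (9) with $\mu=0$. The others are no longer counted as residual steps. They retain the slope bound of Proposition 1, satisfy part 3 of Lemma 1 by (7), and decrease $f$ by at least $\rho_L\lambda_k\|s_k\|$. In Algorithm 2, the new $\xi_k$ lies between $-\frac12g_k^Ts_k$ and $-g_k^Ts_k$, so (9) holds with $\mu=0$. The rest of the analysis is unchanged. $\square$

## 7 Slow Convergence with Truncated CG

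The examples in this section and the next use widely separated eigenvalues, which a Krylov method removes one per iteration.

**Lemma 3.** *Let $n=m+2$ with $m\ge0$, let $A_0\succ0$ and $b\in\mathbb R^n$, and let $\mathcal W$ be a two-dimensional subspace. Let $A'$ be the compression of $A_0$ to $\mathcal W$, and assume that the projection $b'$ of $b$ on $\mathcal W$ is nonzero. Denote by $\bar z_1'$ and $\nu_1'$ the first MINRES iterate and residual norm for $(A',b')$. Let*
$$\|b\|=a_0>a_1>\dots>a_m=\|b'\|.$$
*Then there are matrices $E\succeq0$ that vanish on $\mathcal W$ and for which the MINRES quantities of $(A_0+E,b)$ are arbitrarily close to*
$$(\bar z_i,\nu_i)=(0,a_i)\quad(0\le i\le m),\qquad(\bar z_{m+1},\nu_{m+1})=(\bar z_1',\nu_1').$$

*Proof.* We use induction on $m$. For $m=0$, take $E=0$.

For $m\ge1$, choose a unit vector $v\perp\mathcal W$ with $(v^Tb)^2=a_0^2-a_1^2$. This is possible because $a_0^2-a_1^2\le\|b-b'\|^2$, with equality if $m=1$. The projection $\tilde b$ of $b$ on $v^\perp$ has norm $a_1$. Apply the induction hypothesis in $v^\perp$ to the compression of $A_0$, to $\tilde b$ and to $a_1,\dots,a_m$. Extend the resulting $\tilde E$ by $\tilde Ev=0$. Let $\tilde A$ be the compression of $A_0+\tilde E$ to $v^\perp$, and set
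$$A_M:=A_0+\tilde E+Mvv^T.$$
It suffices to show that, for $0\le i\le m$, MINRES iterate $i+1$ of $(A_M,b)$ and its residual norm converge, as $M\to\infty$, to iterate $i$ of $(\tilde A,\tilde b)$ and its residual norm. We may assume that $\dim\mathcal K_i(\tilde A,\tilde b)=i$, because residual norm $m-1$ of $(\tilde A,\tilde b)$ is close to $a_m>0$.

Let $\theta\ge M$ be the largest eigenvalue of $A_M$, with unit eigenvector $v_M$ such that $v^Tv_M\ge0$. Projecting $A_Mv_M=\theta v_M$ on $v^\perp$ shows that $v_M=v+O(1/M)$. With $\Pi_M:=I-v_Mv_M^T$, we deduce that $M\|\Pi_Mv\|^2\to0$, and hence that
$$A_M-\theta v_Mv_M^T=\Pi_MA_M\Pi_M\to\tilde A.$$
The space $\mathcal K_{i+1}(A_M,b)$ is spanned by $b/\theta$ and the vectors $A_M^l(I-A_M/\theta)b$, $0\le l<i$. The latter lie in $v_M^\perp$ and converge to $\tilde A^l\tilde b$, while $b/\theta\to0$. The images of these spanning vectors under $A_M$ converge to $(v^Tb)v$ and $\tilde A^{l+1}\tilde b$, which are linearly independent. The coefficients that minimize the residual norm therefore converge to those of the limiting least-squares problem. In that problem, $(v^Tb)v$ has coefficient one, and what remains is the MINRES problem for $(\tilde A,\tilde b)$. $\square$

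**Theorem 3.** *Let $J\ge3$, $0<\omega<1$, $0<\epsilon\le\frac12$, $\omega_k=\omega$, and $\sigma_0=\sigma_{\min}=1$. There are a convex $f$ on $\mathbb R^{J+1}$ with $L=1$ and a point $x_0$ with $f(x_0)-\inf f\le3$ such that the following holds for each of Algorithms 1 and 2. For suitable $B_k\succ0$ that satisfy the secant equation at every iteration, the first*
$$N:=\left\lfloor\frac{(J-1)^2}{4\omega^2\epsilon^2}\right\rfloor$$
*iterations are successful, each uses $J$ CG iterations, and $k_\epsilon>N$.*

*Proof.* We construct an ideal trajectory on a helix, show that CG can reproduce each of its steps to any accuracy, and then control the accumulated error.

*The ideal trajectory.* Set
$$\tau:=2\omega\epsilon,\quad\alpha:=\frac1{J-1},\quad\lambda:=\sqrt\alpha\,\tau,\quad h:=\frac{\alpha\lambda}{\sqrt2},\quad\varrho:=\frac h{\sqrt{2\alpha}},\quad\zeta:=h\Big(\frac2\alpha-\frac12\Big),$$
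and define $\psi\in(0,\pi/2)$ by $\cos\psi=1-\alpha$. Because $\varrho^2+\zeta^2\le4h^2/\alpha^2=2\alpha\tau^2<4\epsilon^2$, there is $\beta>0$ with $\varrho^2+\zeta^2+\beta^2=4\epsilon^2$. Let $P$ be the projector on the first two coordinates, let $c:=\zeta e_3+\beta e_4$, and define
$$f(x):=\tfrac12x^TPx-c^Tx+\tfrac12\max(c^Tx-2,0)^2,$$
$$\hat x_k:=(\varrho\cos k\psi,\ \varrho\sin k\psi,\ kh,\ 0,\dots,0).$$
Since $Pc=0$ and $\|c\|\le1$, $f$ is convex with $L=1$, and $f(\hat x_0)-\inf f=\frac12\varrho^2+\frac52\le3$. Also, $\zeta h\le2h^2/\alpha=\alpha^2\tau^2$, so $c^T\hat x_k\le1$ for $-1\le k\le N$. Those points thus lie in the open half-space where $f$ is quadratic with Hessian $P$, and $\|\nabla f(\hat x_k)\|=2\epsilon$.

Fix $0\le k<N$. Put $\hat s_k:=\hat x_{k+1}-\hat x_k$ and $b:=-\nabla f(\hat x_k)$. Direct computation gives
$$\|\hat s_k\|^2=2h^2,\qquad\hat s_k^T\hat s_{k-1}=(2-\alpha)h^2,$$
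$$b^T\hat s_k=\zeta h+\tfrac12h^2=\frac{2h^2}\alpha,\qquad b^T\hat s_{k-1}=\zeta h-\tfrac12h^2=\frac{(2-\alpha)h^2}\alpha.$$
Hence the projection of $b$ on $\mathcal W:=\operatorname{span}(\hat s_{k-1},\hat s_k)$ is $b'=\hat s_k/\alpha$, and $\|b'\|=\lambda$. Let $u$ and $w$ be the unit vectors along $\hat s_{k-1}$ and $\hat s_k$. Their angle $\vartheta$ satisfies $\cos\vartheta=1-\alpha/2$.

*One step.* Let $\sigma:=1$ for Algorithm 1 and $\sigma:=0$ for Algorithm 2. Since $w^TPw+\sigma\le\frac32<1/\alpha$, there is $M_0>0$ such that
$$A_0:=P+\sigma I+M_0(I-uu^T)\quad\text{satisfies}\quad w^TA_0w=1/\alpha.$$
Moreover, $A_0-\sigma I\succ0$ because $u^TPu>0$. The first CG iterate for the compressed problem $(A',b')$ is $\alpha b'=\hat s_k$. Its residual $r'\in\mathcal W$ is orthogonal to $w$, and
$$u^Tr'=\lambda\cos\vartheta-\alpha\lambda\big(\tfrac12\cos\psi+\sigma\cos\vartheta\big)\in[0,\lambda\cos\vartheta].$$
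Therefore
$$\|r'\|^2\le\lambda^2\cot^2\vartheta=\frac{\lambda^2(1-\alpha/2)^2}{\alpha(1-\alpha/4)}<\frac{\lambda^2}\alpha=\tau^2.$$

Apply Lemma 3 with $m=J-1$ and with the $a_i^{-2}$ equally spaced between $\|b\|^{-2}$ and $\lambda^{-2}$. The spacing is $\tau^{-2}-\alpha\|b\|^{-2}<\tau^{-2}$. By (6), we can choose $E$ so that CG on $(A_0+E,b)$ has $\|r_i\|>\tau$ for $i<J$, $\|r_J\|<\tau$, and $z_J$ as close to $\hat s_k$ as we wish. The corresponding model Hessian is $P+G\succ0$, where $G:=M_0(I-uu^T)+E\succeq0$ and $Gu=0$.

*Accumulated error.* Suppose that $x_{k-1}$ and $x_k$ are close to $\hat x_{k-1}$ and $\hat x_k$. Let $\Pi$ be the projector on $(x_k-x_{k-1})^\perp$, and set $B_k:=P+\Pi G\Pi$. This matrix satisfies the secant equation and is close to $P+G$. The first $J$ CG iterates depend continuously on the data, and the residual tests above are strict. Hence, for each $\delta>0$, there are $E$ and $\delta'\in(0,\delta]$ such that errors below $\delta'$ in $x_{k-1}$ and $x_k$ give $B_k\succ0$, exactly $J$ CG iterations, and an error below $\delta$ in $x_k+s_k$.

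Choose these tolerances backward from $k=N$, and start from $x_0=\hat x_0$, using $x_{-1}:=\hat x_{-1}$ only to define $B_0$. For small enough tolerances, $c^Tx_k<2$ and $\|g_k\|>\epsilon$ for $k\le N$. Since $B_k\succeq P$, we have $\rho_k\ge1$, so every step is accepted and $\sigma_k=1$. In Algorithm 2, the radius is inactive because $\|\hat s_k\|=\alpha\lambda<\frac12$. $\square$

## 8 Failure of R2N with MINRES

We now let R2N use the first MINRES iterate $\bar z_j$ with $\nu_j\le\tau_k$. Its slope exceeds $\tau_k$, which is better than the bound for CG. However, $\nu_j$ can be arbitrarily close to $\nu_{j-1}$, so the margin in (8) is lost.

**Theorem 4.** *Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^3$, $x_0\ne0$, and $\omega_k=\omega\in(0,1)$. For any parameters of Algorithm 1, there are $B_k\succeq I$ that satisfy the secant equation at every iteration, and for which R2N with MINRES accepts every step and converges to a nonstationary point.*

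*Proof.* The secant equation reads $B_{k+1}s_k=s_k$, and $B_k\succeq I$ implies $\rho_k\ge1$. At iteration $k$, let $b:=-x_k$ and $u:=s_{k-1}/\|s_{k-1}\|$. We maintain
$$0<u^Tb<\omega\|b\|.\tag{11}$$
For $k=0$, let $u$ be any unit vector that satisfies (11).

By (11), there is a plane $\mathcal W\ni u$ on which the projection $b'$ of $b$ has norm $\omega\|b\|$, and $b'$ is not parallel to $u$. Let $A_0:=(1+\sigma_k)I+M_0(I-uu^T)$, with compression $A'$ to $\mathcal W$. The first MINRES iterate for $(A',b')$ is $s=\alpha b'$, where
$$\alpha=b'^TA'b'/\|A'b'\|^2>0,$$
and $\alpha\to0$ as $M_0\to\infty$. Fix $M_0$ so large that $\alpha<1$ and $\|s\|<2^{-k-2}\|x_0\|$. Then $\nu_1'<\|b'\|=\omega\|b\|$, and
$$0<\frac{s^T(b-s)}{\|s\|\,\|b-s\|}=\frac{(1-\alpha)\|b'\|}{\sqrt{\|b-b'\|^2+(1-\alpha)^2\|b'\|^2}}<\omega.$$

The bounds on $\|s\|$, on $\nu_1'$ and on this cosine are strict. They persist if we rotate $\mathcal W$ slightly about $u$ so that $\omega\|b\|<\|b'\|<\|b\|$. Now apply Lemma 3 with $m=1$, and set $B_k:=A_0+E-\sigma_kI$. Then $B_k\succeq I$ and $B_ku=u$. If the approximation is close enough, $\nu_1>\omega\|b\|>\nu_2$, so MINRES returns $s_k=\bar z_2$. Moreover, $\|s_k\|<2^{-k-2}\|x_0\|$, and (11) holds at iteration $k+1$.

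Thus $\{x_k\}$ converges to a point of norm at least $\frac12\|x_0\|$. $\square$

The failure is due to the stopping test, and MINRES already computes what is needed to correct it.

**Proposition 3.** *Let $B_k\succeq0$. Theorems 1 and 2 hold for R2N with MINRES if MINRES is stopped at the first $j$ such that $\nu_j=0$ or $\nu_j^{-2}\ge\nu_{j-1}^{-2}+\tau_k^{-2}$.*

*Proof.* By (3), the test is equivalent to $\|r_j\|\le\tau_k$. The step $\bar z_j$ has the form $\sum_{i<j}t_ip_i$ with $0<t_i\le\alpha_i$, so the proof of Proposition 1 applies. The proof of Proposition 2 gives (8) with $s_k=\bar z_j$. Sections 5 and 6 use no other property of residual steps. $\square$

## 9 Failure of R2N with Exact Solves and L-BFGS Models

Here the step is $s_k=-(B_k+\sigma_kI)^{-1}g_k$, as computed for L-BFGS models by the solver of Erway, Jain and Marcia [8]. For $B\succ0$ and $s\ne0$, write $B/s:=B-Bss^TB/(s^TBs)$, so that
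$$z^T(B/s)z=\min_{t\in\mathbb R}\,(z-ts)^TB(z-ts).\tag{12}$$
The BFGS update maps $B$ to $B/s+yy^T/(s^Ty)$, and we take $B_0=I$. For L-BFGS with memory $q$, $B_{k+1}$ results from applying the last $\min(q,k+1)$ updates to $\delta_kI$, where $\delta_k:=\|y_k\|^2/(s_k^Ty_k)$, as in [19].

We use Whitney's extension theorem in the following form [21, Chapter VI, Theorem 4]. Let $f$ and $g$ be given on a compact set $\mathcal X\subset\mathbb R^n$. Assume that, for some $C$ and all $x,x'\in\mathcal X$,
$$\|g(x')-g(x)\|\le C\|x'-x\|,\qquad|f(x')-f(x)-g(x)^T(x'-x)|\le C\|x'-x\|^2.$$
Then $f$ extends to a bounded function on $\mathbb R^n$ whose gradient is Lipschitz continuous and equals $g$ on $\mathcal X$.

**Theorem 5.** *Let $\sigma_0=\sigma_{\min}=1$. Let the model be BFGS, or L-BFGS with any memory $q\ge2$, updated whenever $s_k^Ty_k>0$. There is a bounded $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient on which R2N with exact solves, started from $x_0=0$, accepts every step, performs every update, and converges to a nonstationary point.*

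*Proof.* We prescribe the $y_k$ with $\sigma_k=1$, and construct $f$ at the end. Let $\mathcal C$ be the open convex cone of vectors that make an angle less than $\pi/8$ with $e_1$. For every $k$, we ensure that
$$s_k\in\mathcal C,\qquad s_k^Ty_k>0,\qquad\|y_k\|\le2\|s_k\|.\tag{13}$$
For odd $k$, we also maintain the following property.

> (P) The steps $s_{k-1}$ and $s_k$ span a plane $\mathcal W_k$. The projection $h_k$ of $-g_k$ on $\mathcal W_k$ lies in $\mathcal C$ and is not parallel to $s_k$.

We denote by $d_k$ the distance from $g_k$ to $\mathcal W_k$.

*Initialization.* Let $g_0:=-e_1$, so that $s_0=\frac12e_1$. Let $y_0:=(\frac14,\varepsilon,0)$ with $\varepsilon>0$ small. Then $B_1=\delta(I-e_1e_1^T)+8y_0y_0^T$, where $\delta=1$ for BFGS and $\delta=\frac12+8\varepsilon^2$ for L-BFGS. The step $s_1$ lies in $\operatorname{span}(e_1,e_2)$ and tends to $\frac12e_1$ as $\varepsilon\to0$. It is not parallel to $s_0$, because $(B_1+I)s_0=(\frac34,\varepsilon,0)$ is not parallel to $-g_1=(\frac34,-\varepsilon,0)$. Thus $h_1=-g_1$.

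The second component of $B_1h_1$ is $\varepsilon(\frac32-\delta-8\varepsilon^2)>0$, whereas that of $h_1$ is negative. Hence $h_1$ is not an eigenvector of $B_1\succ0$, and $s_1$ is not parallel to $h_1$. So (P) holds for $k=1$.

*An update with almost zero curvature.* Let $k$ be odd and satisfy (P). Drop the subscript from $\mathcal W_k$, $h_k$ and $d_k$. Choose an orthonormal basis $u,w,v$ with $u=s_k/\|s_k\|$, $w\in\mathcal W$, and $g_k=-h+dv$. For $M\ge1$, set
$$v_M:=v+u/M,\qquad y_k:=\|s_k\|v_M.$$
Then $s_k^Ty_k=\|s_k\|^2/M$, and
$$B_{k+1}=H/s_k+Mv_Mv_M^T,$$
where $H\succ0$ may depend on $M$. Because at least two pairs are used, $Hs_{k-1}=y_{k-1}$.

From now on, $M\to\infty$ along a sequence for which $(B_{k+1}+I)^{-1}$ converges to some $R$. From $B_{k+1}\succeq Mv_Mv_M^T$ we get $0\preceq R\preceq I-vv^T$, so $Rv=0$. The secant equation gives $R(u+v)=u$, so $Ru=u$. By symmetry, $Rw=\vartheta w$ for some $\vartheta\in[0,1]$.

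Write $w=\beta_1s_{k-1}+\beta_2s_k$. Since $v_M^Tw=0$, (12) gives $w^TB_{k+1}w\le\beta_1^2\,s_{k-1}^Ty_{k-1}$, a bound independent of $M$. As $w^T(B_{k+1}+I)^{-1}w\ge1/(1+w^TB_{k+1}w)$, we conclude that $\vartheta>0$. Since $g_{k+1}\to-h+(d+\|s_k\|)v$,
$$s_{k+1}\to\hat s:=Rh=\vartheta h+(1-\vartheta)(u^Th)u.$$
The angle between $u$ and $h$ is less than $\pi/4$. Hence $\hat s\in\mathcal C\cap\mathcal W$ and $\|h\|/\sqrt2<\|\hat s\|\le\|h\|$. By (P), $\hat s$ is not parallel to $u$.

*An update that reduces $h$.* Choose $y_{k+1}=y\in\mathcal W$ close to $h/2$ and independent of $M$. We require that $y$ not be parallel to $h$, and that $h':=h-y$ not be parallel to $\hat s+y$. These conditions exclude only two lines of $\mathcal W$, because, with determinants taken in $\mathcal W$,
$$\det(h-y,\hat s+y)=\det(h,\hat s)+\det(h+\hat s,y),\qquad h+\hat s\ne0.$$
For $y$ close to $h/2$, we have $\hat s^Ty>0$ and $\|y\|<\|\hat s\|$. The next model is
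$$B_{k+2}=D/s_{k+1}+\frac{yy^T}{s_{k+1}^Ty},\qquad D:=H'/s_k+Mv_Mv_M^T.$$
Here $H'\succ0$ depends on $M$ at most through $\delta_{k+1}$, continuously, and $\delta_{k+1}$ has a positive finite limit. Thus there is $a>0$ such that, for large $M$,
$$D\succeq a(I-uu^T)+Mv_Mv_M^T.\tag{14}$$
We claim that
$$s_{k+2}\to\hat s':=\Big(I+\frac{yy^T}{\hat s^Ty}\Big)^{-1}h'=h'-\frac{y^Th'}{\hat s^Ty+\|y\|^2}\,y.\tag{15}$$

Indeed, $s_{k+2}$ minimizes
$$\Psi_M(z):=2g_{k+2}^Tz+\|z\|^2+\frac{(y^Tz)^2}{s_{k+1}^Ty}+z^T(D/s_{k+1})z,$$
where $g_{k+2}\to-h'+(d+\|s_k\|)v$. Since $\Psi_M(s_{k+2})\le0$, both $s_{k+2}$ and the last term of $\Psi_M(s_{k+2})$ remain bounded. By (12), there are scalars $t_M$ such that $e_M:=s_{k+2}-t_Ms_{k+1}$ has bounded $e_M^TDe_M$. By (14), $(I-uu^T)e_M$ is bounded, and so is $t_M$, because $\hat s$ is not parallel to $u$. Again by (14), $v_M^Te_M\to0$. As $v_M^Ts_{k+1}\to0$, every limit point $z_\star$ of $s_{k+2}$ lies in $\mathcal W$.

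Any $z\in\mathcal W$ can be written $z=\beta_1s_k+\beta_2\hat s$, and is the limit of $z_M:=\beta_1s_k+\beta_2s_{k+1}$. By (12),
$$z_M^T(D/s_{k+1})z_M\le\beta_1^2\,s_k^TDs_k=\beta_1^2\,s_k^Ty_k\to0.$$
Passing to the limit in $\Psi_M(s_{k+2})\le\Psi_M(z_M)$, and using $D/s_{k+1}\succeq0$ on the left, shows that $z_\star$ minimizes $-2h'^Tz+\|z\|^2+(y^Tz)^2/(\hat s^Ty)$ over $\mathcal W$. This proves (15).

When $y=h/2$, both $h'$ and $\hat s'$ are positive multiples of $h$. For $y$ close enough to $h/2$, therefore, both lie in $\mathcal C$, $y^Th'>0$, and $\|\hat s'\|\le\|h'\|<\frac23\|h\|$. By (15), $\hat s'$ is not parallel to $h'$, since $y$ is not. Nor is it parallel to $\hat s$, since $(I+yy^T/\hat s^Ty)\hat s=\hat s+y$ is not parallel to $h'$. Consequently, $\mathcal W_{k+2}\to\mathcal W$, $h_{k+2}\to h'$, and $d_{k+2}\to d+\|s_k\|$.

We may thus fix $M$ so large that (13) holds at $k$ and $k+1$, $s_{k+2}\in\mathcal C$, (P) holds at $k+2$, and
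$$\|h_{k+2}\|<\tfrac23\|h_k\|,\qquad\max(\|s_{k+1}\|,\|s_{k+2}\|)<2\|h_k\|,\qquad d_{k+2}>d_k.\tag{16}$$
This completes the induction.

*The objective.* By (13) and (16), $\sum\|s_k\|$ and $\sum\|y_k\|$ are finite. Hence $x_k\to x_\star$ and $g_k\to g_\star$, with $\|g_\star\|\ge d_3>0$. Define $f_0:=0$ and $f_{k+1}:=f_k+g_k^Ts_k$. For $i<j$, $l\in\{i,j\}$ and $\ell:=\sum_{i\le k<j}\|s_k\|$, (13) gives
$$\|x_j-x_i\|\ge\ell\cos\frac\pi8,\qquad\|g_j-g_i\|\le2\ell,\qquad|f_j-f_i-g_l^T(x_j-x_i)|\le2\ell^2.$$
These bounds pass to the limit $j\to\infty$. Whitney's theorem on $\{x_k\}\cup\{x_\star\}$ provides $f$, and $\nabla f(x_\star)=g_\star\ne0$. The actual decrease at iteration $k$ is $-g_k^Ts_k\ge\xi_k>0$. Thus $\rho_k\ge1$, every step is accepted, and $\sigma_k=1$ throughout, as we assumed. $\square$

By Theorem 1, the same update applied to the same function yields $g_k\to0$ if the exact solve is replaced with truncated CG, however small the constant forcing term.

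## 10 Discussion

Under (2), any solver that achieves Cauchy decrease makes R2N convergent. For secant models without (2), the three solvers considered in [19] behave differently. An exact step can become nearly orthogonal to the gradient. A MINRES step cannot, but its length can collapse. The usual stopping test of CG prevents the first outcome by Proposition 1 and, together with the secant equation, the second by Lemma 2. An inexact solve thus acts as a safeguard on the quasi-Newton update, and the dependence on $\omega$ in Theorem 3 measures what is lost in the worst case by solving more accurately.

These results have limits. They assume exact arithmetic and no preconditioning. They also assume a Lipschitz gradient, whereas convergence under (2) requires only $f\in C^1$. Theorem 2 does not count accepted steps whose update is skipped. The examples are adversarial and do not contradict the good performance of MINRES reported in [19]. In addition, the implementation in [19] discards pairs for which $s_k^Ty_k$ is below machine precision, which would eventually stop the updates in Theorem 5.

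The matrices in Theorems 3 and 4 satisfy the secant equation but do not come from a standard update. We do not know whether L-BFGS itself can fail with MINRES and the usual stopping test, or whether it admits a better dependence on $J$ and $\omega$ than (10).
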